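# Identification and Estimation of Long Run Relationships in Short Dynamic Heterogeneous Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of common long-run relationships in panels with heterogeneous short-run dynamics require the time dimension $T$ to grow with the cross-section dimension $n$. This paper shows that a fixed number of periods is enough, even when all variables feed back on each other and neither the number of relationships nor the direction of long-run causality is known. If each unit follows its own time-homogeneous Markov process of order $p$, of unknown functional form, the long-run relationships and their number are identified from $2p+2$ periods. They are not identified from $2p+1$ periods. For heterogeneous vector error correction models, a statistic is constructed whose expectation is exactly the unit's long-run covariance matrix times a nonnegative scalar, for arbitrary initial values and non-Gaussian errors. The number of periods it needs is quadratic in the order of the dynamics. Pooling this statistic gives a consistent estimator of the cointegration rank, and a closed-form estimator of the long-run coefficients that is asymptotically normal at the rate $T\sqrt n$ with no restriction on the relative size of $n$ and $T$.

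## 1 Introduction

Economic theory often predicts that countries or firms share the same long-run relationships, while saying little about how each of them adjusts. Several panel estimators are built on this idea. They include the pooled mean group estimator of Pesaran, Shin and Smith (1999), fully modified OLS (Pedroni, 2001), dynamic OLS (Mark and Sul, 2003), and the system estimators of Breitung (2005) and Chudik, Pesaran and Smith (2023b). All of them let $T$ diverge.

Recent work has reduced the rate at which $T$ must grow. The pooled Bewley (PB) estimator of Chudik, Pesaran and Smith (2023a), hereafter CPS, is asymptotically normal when $n$ is of order $T^{\theta}$ with $\theta<2$. It deals with one relationship and a known direction of long-run causality. The pooled minimum eigenvalue (PME) estimator of Chudik, Pesaran and Smith (2025) allows for several relationships and unknown causality, and its normality needs the same growth condition. The cross-section regressions of Ng and Gospodinov (2026) also rely on a long time span for their robustness to omitted dynamics.

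This paper asks whether $T$ has to grow at all. There are reasons to expect that it does. Imposing common dynamics leads to inconsistency (Pesaran and Smith, 1995), and the dynamics of a single unit cannot be learned from a few observations. Moreover, heterogeneous coefficients combined with feedback are known to cause failures of point identification in short panels (Chamberlain, 2022; Lee, 2026; see Bonhomme, 2026, for a survey). Even so, we show that a fixed $T$ is enough, provided the dynamics of each unit do not change over time.

Our first result gives the exact number of periods needed for identification. Each unit has its own transition density of order $p$. It may be nonlinear, conditionally heteroskedastic and correlated with the initial values. The long-run relationships and their number are identified from $2p+2$ periods, whatever the number of variables. With $2p+1$ periods, a single distribution of the data is compatible with every possible set of long-run relationships.

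Our second result concerns estimation in the linear vector error correction model. Each unit has a filter of the Bewley (1979) type that removes its short-run dynamics. We show that the adjugate of a certain cross-product matrix is exactly unbiased for the outer product of the filter coefficients, up to a nonnegative scalar. This leads to a pooled adjugate (PA) estimator with no incidental parameter bias. It converges at the same rate as PB, $T\sqrt n$, whether $T$ is fixed or grows at any rate. With one lag and one relationship, identification takes four periods and the PA estimator takes eighteen.

The closest fixed-$T$ results deal with different problems. Binder, Hsiao and Pesaran (2005) estimate cointegrated panel VARs with homogeneous slopes. Pesaran and Yang (2024) estimate moments of a heterogeneous AR(1) coefficient. Tang and Yu (2026) identify random dynamic coefficients with the help of covariates that are independent of them given the initial value.

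The arguments draw on several earlier ideas. Comparing rearranged paths is the principle behind Markov exchangeability (Diaconis and Freedman, 1980). It has been used for discrete outcomes by Honoré and Kyriazidou (2000) and Browning and Carro (2014). Adjugates are used in static panels by Graham and Powell (2012), and Dereziński and Mahoney (2019) use determinants to remove inversion bias when observations are independent. Matrices of non-overlapping windows are known in system identification as Page matrices (Damen, Van den Hof and Hajdasinski, 1982). Reading long-run relationships off the null space of a pooled matrix follows the PME approach. The new elements here are the sharp identification result and the exact expectation of the adjugate under serial dependence.

Section 2 sets out the general model and the identification result. Section 3 develops the PA estimator, and Section 4 concludes. Lemmas and their proofs are collected in Appendix A.

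## 2 Identification of long-run relationships

Let $z_{it}$ be an $m\times1$ vector observed for $i=1,\dots,n$ and $t=1,\dots,T$. Units are independent draws from a common population. The count $T$ includes the initial values $z_i^0=(z_{i1},\dots,z_{ip})$. The leading example is

$$
\Delta z_{it}=c_i+\alpha_iB'z_{i,t-1}+\sum_{j=1}^{p-1}\Gamma_{ij}\Delta z_{i,t-j}+u_{it},\qquad t>p, \tag{1}
$$

where the $m\times r$ matrix $B$ has full column rank and is the only parameter shared by the units. The objects of interest are its column space $\mathcal B$ and the rank $r$. The illustrative model of CPS has $m=2$, $p=r=1$, and a zero second element in $\alpha_i$.

Linearity is not needed for identification. In this section each unit has a transition density $k_i$. Given $k_i$ and the past, $z_{it}$ has density $k_i(z_{i,t-p},\dots,z_{i,t-1},\cdot)$ for all $t>p$. A population is described by the distribution of $z_i^0$ and, for each value of $z_i^0$, a distribution of $k_i$. Let
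$$\kappa_i(z)=k_i(z,\dots,z),$$
which is the density of remaining at $z$ after $p$ periods spent there. We make the following assumptions.

**Assumption 1 (Long-run relationships).** There is a subspace $\mathcal B\subseteq\mathbb R^m$, of dimension $r$, such that every $k_i$ is unchanged when the same vector $v\in\mathcal B^\perp$ is added to all of its arguments.

**Assumption 2 (Regularity).** The support of $z_i^0$ is $\mathbb R^{mp}$, and every $k_i$ is positive. The conditional density

$$
f(z_{p+1},\dots,z_{2p+2}\mid z_1,\dots,z_p)=E\Big[\prod_{t=p+1}^{2p+2}k_i(z_{t-p},\dots,z_t)\,\Big|\,z_i^0=(z_1,\dots,z_p)\Big] \tag{2}
$$

is finite and jointly continuous in $(z_1,\dots,z_{2p+2})$.

**Assumption 3 (Error correction).** For each $v\notin\mathcal B^\perp$ there are $z\in\mathbb R^m$ and $\lambda\in\mathbb R$ such that
$$P\big[\kappa_i(z+\lambda v)\ne\kappa_i(z)\mid z_i^0=(z,\dots,z)\big]>0 .$$

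**Remark 1.** Assumption 1 says that levels affect the distribution of $\Delta z_{it}$ only through $B'z_{i,t-1}$. Assumption 3 says that each relationship matters for some units. Not all units have to error-correct. There are no stationarity or exogeneity conditions, and the data need not have moments.

**Remark 2.** Consider (1) with $u_{it}$ i.i.d. over $t$. Suppose that, given the unit's parameters, $u_{it}$ and $z_i^0$ have positive continuous densities that are bounded uniformly over units. Then Assumption 2 follows from Bayes' rule and dominated convergence. Here $\kappa_i(z)$ is the density of $u_{it}$ at $-c_i-\alpha_iB'z$. If this density vanishes at infinity, then $\kappa_i(z+\lambda v)\to0$ as $\lambda\to\infty$ whenever $\alpha_iB'v\neq0$. Assumption 3 therefore holds if $\alpha_i$ has full column rank with positive probability.

### 2.1 Identification results

Fix $z$ and $v$. For $j=0,1,2$, consider the path that equals $z$ in the first $p+j$ periods and $z+v$ in the remaining $p+2-j$ periods. Let $f_j(z,v)$ be the value of (2) on this path.

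The product in (2) has $p+2$ factors. Of these, $j$ equal $\kappa_i(z)$ and $2-j$ equal $\kappa_i(z+v)$. The other $p$ factors straddle the jump and are the same on all three paths. Denote their product by $\pi_i(z,v)>0$. Then $D=f_0-2f_1+f_2$ satisfies

$$
D(z,v)=E\Big[\pi_i(z,v)\,\big\{\kappa_i(z+v)-\kappa_i(z)\big\}^2\,\Big|\,z_i^0=(z,\dots,z)\Big]. \tag{3}
$$

The integrand is nonnegative, so the contributions of different units cannot cancel.

The function $D$ is determined by the distribution of the data, because a continuous version of the conditional density is unique when $z_i^0$ has full support. By Assumption 1, $D(z,\lambda v)=0$ for all $z$ and $\lambda$ if $v\in\mathcal B^\perp$. By Assumption 3, $D(z,\lambda v)>0$ for some $z$ and $\lambda$ otherwise. This proves part (i) of the following theorem. Part (ii) is proved in Lemma A.1.

**Theorem 1.**

*(i) Under Assumptions 1–3,*
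$$\mathcal B^\perp=\{v:\ D(z,\lambda v)=0\ \text{ for all } z\in\mathbb R^m,\ \lambda\in\mathbb R\}.$$
*Hence $\mathcal B$ and $r$ are identified from $2p+2$ periods.*

*(ii) For every $m$ and $p$ there is one distribution of $(z_{i1},\dots,z_{i,2p+1})$ with the following property. For each subspace $\mathcal B\subseteq\mathbb R^m$, it is generated by a population that satisfies Assumptions 1–3 with that subspace. Hence neither $\mathcal B$ nor $r$ is identified from $2p+1$ periods.*

**Remark 3.** The populations in part (ii) have nonlinear dynamics. For $p=1$, four periods are needed even in model (1). Let $m=1$, and let $z_{i1}$, $e_i$ and $\varepsilon_{it}$ be independent standard normal variables. In one population, half of the units follow $z_{it}=z_{i1}+e_i+\varepsilon_{it}$ and half follow $\Delta z_{it}=e_i+\varepsilon_{it}$, so that $r=1$. In another, all units are random walks with error distribution $\frac12N(e_i,1)+\frac12N(-e_i,1)$, so that $r=0$. In both, $(\Delta z_{i2},\Delta z_{i3})$ is independent of $z_{i1}$. Its law is an equal mixture of two centered normal laws, with variances $2$ and covariances $1$ and $-1$.

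**Remark 4.** Stability over time cannot be dropped. Let $0<\phi<1$ and $\xi_t=\phi\xi_{t-1}+u_t$, with $\xi_1\sim N(0,\phi)$ and independent $u_t\sim N(0,\phi^t(1-\phi))$. Then $E(\xi_s\xi_t)=\phi^{\max(s,t)}$, so $\xi_t$ has independent increments. Set $z_t=\mu+\xi_t$ with $\mu=z_1-\xi_1$, where $z_1$ is independent of $\{\xi_t\}$. For any $T$, this error-correcting process has the same law as a random walk with time-varying variances.

**Remark 5.** Formula (3) evaluates a density on a set of probability zero, so it identifies $\mathcal B$ from a thin set in the sense of Khan and Tamer (2010). It does not by itself give a parametric rate of convergence. The next section obtains that rate in the linear model by a different argument.

## 3 Pooled adjugate estimator of long-run relationships

Return to model (1), and restrict the intercept as CPS do, so that $c_i=-\alpha_i\mu_i$. Let $\xi_{it}=B'z_{it}-\mu_i$ and $s_{it}=(\xi_{it}',\Delta z_{it}',\dots,\Delta z_{i,t-p+2}')'$, with $s_{it}=\xi_{it}$ when $p=1$. The companion form of (1) is

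$$
\Delta z_{it}=H_is_{i,t-1}+u_{it},\qquad s_{it}=\Phi_is_{i,t-1}+Gu_{it}, \tag{4}
$$

where $H_i=(\alpha_i,\Gamma_{i1},\dots,\Gamma_{i,p-1})$ and $G$ depends only on $B$.

Let $a_i(\zeta)$ be the monic polynomial of lowest degree such that $H_ia_i(\Phi_i)=0$. We call its degree $d_i$ the order of unit $i$. The polynomial $a_i$ divides the characteristic polynomial of $\Phi_i$, so $d_i\le r+m(p-1)\le mp$. Let $d_0$ be the largest order that occurs with positive probability. We exclude the trivial case $d_0=0$, in which all units are pure random walks. Let $\bar d\ge d_0$ be a known bound. The choice $\bar d=mp$ is always valid, and $d_0=1$ when $p=r=1$.

Let $\vartheta_i$ collect the coefficients, error distributions and initial values of unit $i$. Let $\mathcal F_{it}$ be generated by $\vartheta_i$ and the shocks up to date $t$, and put $\nu=16\bar d+8$. In this section, Assumptions 1–3 are replaced by the following.

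**Assumption 4 (Coefficients).** There are constants $K<\infty$ and $\rho<1$ such that $\|H_i\|\le K$ and $\|\Phi_i^h\|\le K\rho^h$ for all $h\ge0$.

**Assumption 5 (Shocks and initial values).** Given $\vartheta_i$, the shocks $u_{it}$, $t>p$, are independent, with mean zero, positive definite covariance matrix $\Sigma_i$, and $E(\|u_{it}\|^\nu\mid\vartheta_i)\le K$. In addition, $E\|s_{ip}\|^\nu\le K$.

**Remark 6.** Every variable may respond to every equilibrium error and to all lagged differences. The initial values need not come from the stationary distribution. Higher moments of the shocks may vary over both $i$ and $t$.

Let $\Psi_i$ be the long-run covariance matrix of $\Delta z_{it}$. Its null space is $\mathcal B$ (Lemma A.2). For a given integer $d\ge d_i$, define

$$
b_i(\zeta)=a_i(\zeta)\,\zeta^{d_i}a_i(1/\zeta)=\sum_{j=0}^{2d}b_{ij}\zeta^j,\qquad \tilde z_{it}=\sum_{j=0}^{2d}b_{ij}z_{i,t+j}=Z_{it}b_i, \tag{5}
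$$

where $Z_{it}=(z_{it},\dots,z_{i,t+2d})$ is $m\times(2d+1)$, and $b_i$ also denotes the vector of coefficients.

After division by $b_i(1)=a_i(1)^2>0$, $\tilde z_{it}$ is the level $z_{it}$ plus a combination of differences, as in the Bewley transform. Its increments form a finite moving average, as in the final equations of Zellner and Palm (1974). If $b_i$ were known, unbiased estimation of $\Psi_i$ would be easy. We therefore look for a substitute for $b_ib_i'$.

Let $d\geq1$, $R=4d-2$ and

$$
T_0(d)=16d^2+4d+p-3,\qquad N=1+\lfloor (T-T_0(d))/3\rfloor,\qquad \tau=T-2R(2d+1),
$$

and suppose $T\ge T_0(d)$. Divide the dates $\tau+1,\dots,T$ into $2R$ consecutive windows of length $2d+1$.

For each $k=1,\dots,R$, pick one of the $m$ variables by means of a coordinate vector $\ell_k$. Let $Y_i$ be the $R\times(2d+1)$ matrix whose $k$th row contains the values of $\ell_k'\Delta z_{it}$ in window $k$. Let $Y_i^*$ be the matrix whose $k$th row contains the values of $\ell_k'\Delta z_{it}$ in window $R+k$. Averaging over the $m^R$ choices of variables, define

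$$
M_i=\frac{1}{2m^R}\sum_{\ell_1,\dots,\ell_R}\Big[\operatorname{adj}\big(Y_i^{*\prime}Y_i\big)+\operatorname{adj}\big(Y_i'Y_i^*\big)\Big], \tag{6}
$$

where $\operatorname{adj}$ denotes the adjugate. Each column of $\operatorname{adj}(Y_i^{*\prime}Y_i)$ solves a just-identified system of instrumental variable equations, with the determinant in Cramer's rule not divided out.

The first part of the sample is used to form long differences. Let

$$
V_i(h)=\sum_{t=p}^{p+N-1}(Z_{i,t+h}-Z_{it})\,M_i\,(Z_{i,t+h}-Z_{it})',\qquad Q_i=\frac{V_i(h_2)-V_i(h_1)}{N^2}, \tag{7}
$$

where $h_1=N+2d-1$ and $h_2=2N+2d-1$. The matrices $Z$ in (7) involve dates up to $p+3N+4d-2\le\tau$. Let $\hat Q=n^{-1}\sum_{i=1}^nQ_i$.

Partition $z_{it}=(y_{it}',x_{it}')'$, with $y_{it}$ of dimension $r$, and suppose $B$ can be normalized as $B=(I_r,-\beta)'$. The partition has no causal meaning. With $\hat Q$ partitioned conformably, the PA estimator is

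$$
\hat\beta=\hat Q_{yx}\hat Q_{xx}^{-1}. \tag{8}
$$

### 3.1 Exact results

For a set $I$ of $2d$ rows, let $Y_I$ be the corresponding submatrix of $Y_i$. Define its vector of cofactors $\hat b_I$ by

$$
v'\hat b_I=\det\begin{pmatrix}v'\\ Y_I\end{pmatrix}\qquad\text{for all } v\in\mathbb R^{2d+1}, \tag{9}
$$

and define $\hat b_I^*$ from $Y_i^*$ in the same way. By the Cauchy–Binet formula,
$$\operatorname{adj}(Y_i^{*\prime}Y_i)=\sum_I\hat b_I\hat b_I^{*\prime}.$$

Lemmas A.4 and A.5 show that $E(\hat b_I\mid\mathcal F_{i\tau})=\eta_Ib_i$. The scalar $\eta_I$ depends on the unit's coefficients, on $\Sigma_i$ and on the $\ell_k$. It does not depend on the date or on the history. Hence $\hat b_I^*$ has the same mean conditional on everything that precedes its own windows, and this includes $\hat b_I$.

By iterated expectations, $E(M_i\mid\mathcal F_{i\tau})=\omega_ib_ib_i'$, where $\omega_i$ is the average of $\sum_I\eta_I^2$ over the choices of variables. Lemmas A.5 and A.6 show that $\omega_i>0$ if and only if $d_i=d$. It follows that

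$$
E[V_i(h)\mid\mathcal F_{i\tau}]=\omega_i\sum_{t=p}^{p+N-1}(\tilde z_{i,t+h}-\tilde z_{it})(\tilde z_{i,t+h}-\tilde z_{it})'. \tag{10}
$$

By Lemma A.2, $\Delta\tilde z_{it}$ is a moving average of order at most $2d$ that does not involve the initial values. Its autocovariances $\tilde\Lambda_{ij}$ sum to $a_i(1)^4\Psi_i$. For $h\ge2d$, each summand in (10) therefore has mean
$$h\,a_i(1)^4\Psi_i-\sum_{|j|\le2d}|j|\,\tilde\Lambda_{ij}$$
given $\vartheta_i$. The second term cancels in (7), and $h_2-h_1=N$. This gives the following theorem.

**Theorem 2.** *Suppose Assumptions 4 and 5 hold, $d_0\le d\le\bar d$, and $T\ge T_0(d)$. Then*

$$
E(M_i\mid\mathcal F_{i\tau})=\omega_i\,b_ib_i'\qquad\text{and}\qquad E(Q_i\mid\vartheta_i)=\omega_i\,a_i(1)^4\,\Psi_i .
$$

*The scalar $\omega_i$ does not depend on $T$, on the initial values, or on moments of the shocks beyond the second. It is positive if $d_i=d$ and zero if $d_i<d$. In particular, for $d=d_0$ the matrix $\bar Q=E(Q_i)$ is positive semidefinite, does not depend on $T$, and has null space exactly $\mathcal B$.*

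**Remark 7.** For $d=d_i=1$, write $a_i(\zeta)=\zeta-\phi$ and denote the rows of $Y_i$ by $(w_1,w_2,w_3)$ and $(w_4,w_5,w_6)$. Then
$$\hat b=(w_2w_6-w_3w_5,\ \ w_3w_4-w_1w_6,\ \ w_1w_5-w_2w_4)'.$$
In the stationary case, the covariance between entries of different rows that are $h$ periods apart has the form $\gamma\phi^{h-1}$. Hence
$$E(\hat b)=\gamma(1-\phi^2)\,(-\phi,\ 1+\phi^2,\ -\phi)',$$
which is proportional to the coefficient vector of $(\zeta-\phi)(1-\phi\zeta)$.

### 3.2 Asymptotic results

Let $n\to\infty$ with the population fixed, and let $T=T_n\ge T_0(\bar d)$ be any sequence, bounded or not.

The order and the rank are estimated by thresholding. Let $\hat d$ be the largest $d\in\{1,\dots,\bar d\}$ for which $n^{-1}\sum_i\operatorname{tr}M_i>n^{-1/4}$, with $\hat d=1$ if there is none. Compute $\hat Q$ with $d=\hat d$, and let $\hat r$ be the number of its eigenvalues below $n^{-1/4}$.

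By Lemma A.7, the averages of $M_i$ and $Q_i$ are within $O_p(n^{-1/2})$ of their means. By Theorem 2, $E(\operatorname{tr}M_i)$ is zero for $d>d_0$ and is a positive constant for $d=d_0$. Hence $P(\hat d=d_0)\to1$ and $\hat Q=\bar Q+O_p(n^{-1/2})$. Weyl's inequality then gives $P(\hat r=r)\to1$.

Next let $0<r<m$, $d=d_0$, $S=(0,I_{m-r})'$ and $g_i=T\operatorname{vec}(B'Q_iS)$. From (8),

$$
T\sqrt n\,\operatorname{vec}(\hat\beta-\beta)=\big(\hat Q_{xx}^{-1}\otimes I_r\big)\,\frac1{\sqrt n}\sum_{i=1}^ng_i . \tag{11}
$$

The matrix $(B,S)$ is nonsingular, so $\hat Q_{xx}\to_pS'\bar QS$, which is positive definite. The $g_i$ are i.i.d., and they have mean exactly zero by Theorem 2. Uniformly in $T$, their fourth moments are bounded (Lemma A.7) and the eigenvalues of $E(g_ig_i')$ are bounded away from zero (Lemma A.8). Lyapunov's theorem therefore applies to the sum in (11).

For inference, let $\hat g_i=T\operatorname{vec}(Q_{i,yx}-\hat\beta Q_{i,xx})$ and

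$$
\hat\Omega=\big(\hat Q_{xx}^{-1}\otimes I_r\big)\Big(\frac1n\sum_{i=1}^n\hat g_i\hat g_i'\Big)\big(\hat Q_{xx}^{-1}\otimes I_r\big).
$$

We have $\|\hat g_i-g_i\|\le T\|\hat\beta-\beta\|\,\|Q_i\|$, and $T\|\hat\beta-\beta\|=O_p(n^{-1/2})$ by (11). Together with Lemma A.7, this gives $n^{-1}\sum_i\hat g_i\hat g_i'-E(g_ig_i')\to_p0$. The next theorem collects these conclusions.

**Theorem 3.** *Suppose Assumptions 4 and 5 hold, and let $n\to\infty$ along any sequence $T=T_n\ge T_0(\bar d)$. Then $P(\hat d=d_0,\ \hat r=r)\to1$. If $0<r<m$ and $B=(I_r,-\beta)'$, then*

$$
\hat\Omega^{-1/2}\,T\sqrt n\,\operatorname{vec}(\hat\beta-\beta)\to_dN\big(0,I_{r(m-r)}\big),
$$

*and with probability tending to one the eigenvalues of $\hat\Omega$ lie in a fixed compact subset of $(0,\infty)$.*

**Remark 8.** No rank condition is assumed beyond the model itself, since Lemma A.6 shows that the weight $\omega_i$ is positive for every unit of order $d_0$. Conditions on the moments of inverted unit-level matrices, such as Assumption 4 of CPS, are not needed either, because no such matrix is inverted.

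## 4 Conclusion

Common long-run relationships can be learned from a fixed number of periods in the presence of heterogeneous dynamics and feedback. Under time-homogeneous Markov dynamics of order $p$, exactly $2p+2$ periods are needed for identification. In the linear model, the PA estimator gives valid inference at the rate $T\sqrt n$ without the growth conditions required by the PB and PME estimators.

Some limitations remain. The units are assumed independent, and a bound on the lag order must be known. The PA estimator uses polynomials of degree $4d+2$ in the data, so its variance can be large, especially when the dynamics are close to having lower order. It is not claimed to be efficient, and its small sample behavior has not been examined. Whether the number of periods needed for $\sqrt n$ estimation must be quadratic in the order is an open question.

## Appendix A: Mathematical derivations

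Section A.1 fixes notation. Section A.2 contains the lemmas. Lemma A.1 completes the proof of Theorem 1, Lemmas A.2–A.6 that of Theorem 2, and Lemmas A.7–A.8 that of Theorem 3.

### A.1 Notations and definitions

The subscript $i$ is dropped except in $d_i$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|X\|_q=(E\|X\|^q)^{1/q}$, and $L$ is the lag operator. A prime denotes transposition without conjugation. The constant $K$ does not depend on $n$ or $T$ and may change from line to line.

Let $C_0=I_m$, $C_h=H\Phi^{h-1}G$ for $h\ge1$, and $C(\zeta)=\sum_hC_h\zeta^h$. Iterating (4) gives, for any polynomial $g(\zeta)=\sum_{j=0}^qg_j\zeta^j$ and $t>p$,

$$
\sum_{j=0}^qg_j\Delta z_{t+j}=Hg(\Phi)s_{t-1}+\sum_{l=0}^q\Big(\sum_{j=l}^qg_jC_{j-l}\Big)u_{t+l}. \tag{A.1}
$$

The *stationary version* of a unit is the stationary solution of (4) with the same coefficients and with i.i.d. $N(0,\Sigma)$ shocks. It satisfies (A.1) for all $t$. For this version we write $\Delta z_t=C(L)u_t$, $\xi_t=C^\xi(L)u_t$ and $\Lambda_h=E(\Delta z_{t+h}\Delta z_t')$. The long-run covariance matrix is $\Psi=C(1)\Sigma C(1)'$.

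Two published results are used.

**(F1)** If $X_t$ are martingale differences and $q\ge2$, then $\|\sum_tX_t\|_q\le K_q(\sum_t\|X_t\|_q^2)^{1/2}$. This follows from the inequalities of Burkholder (1973) and Minkowski.

**(F2)** In the exterior algebra on $2k$ generators, multiplication by a nondegenerate two-form is injective on forms of degree at most $k-1$ (Huybrechts, 2005, Proposition 1.2.30). A two-form is nondegenerate when the Pfaffian of its skew-symmetric coefficient matrix is nonzero.

### A.2 Lemmas: Statements and proofs

**Lemma A.1.** *For every subspace $\mathcal B\subseteq\mathbb R^m$ there is a population satisfying Assumptions 1–3 in which $z^0,\Delta z_{p+1},\dots,\Delta z_{2p+1}$ are independent standard normal vectors.*

**Proof.** Let $\varphi_m$ be the standard normal density on $\mathbb R^m$, and let
$$\psi(e)=\tfrac13\big(\sin e+\cos e-\exp(-1/2)\big).$$
Then $\sup|\psi|<1$, $\psi(0)>0$, $\int\psi\varphi_1=0$, and $\gamma=\int e\,\psi(e)\varphi_1(e)\,de>0$. Let $\chi(x)=\min\{1,\max(x,0)\}$, and let $q_1,\dots,q_r$ be an orthonormal basis of $\mathcal B$.

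Draw $z^0\sim N(0,I_{mp})$. Independently, draw i.i.d. thresholds $\varrho_1,\dots,\varrho_r$ with $P(\varrho_j>x)=(1+x)^{-1/2}$ for $x\ge0$. Define

$$
g_j(x)=\operatorname{sgn}(x)\,\chi\big(|x|-\|z^0\|\big)\,\big[\chi(\varrho_j-|x|)-E\chi(\varrho_j-|x|)\big],
$$

$$
k(z_{t-p},\dots,z_t)=\varphi_m(\Delta z_t)\prod_{j=1}^r\big[1+g_j(q_j'z_{t-p})\,\psi(q_j'\Delta z_t)\big].
$$

Since $|g_j|\le1$, this is a positive, bounded transition density, and it satisfies Assumption 1. It is jointly continuous in its arguments and $z^0$, so Assumption 2 holds by dominated convergence.

For Assumption 3, take $z^0=0$. Then $\kappa(0)=\varphi_m(0)$, while $\kappa(v)/\varphi_m(0)$ is a product of independent positive random variables. The $j$th of these is nondegenerate if $q_j'v\neq0$. Hence $P[\kappa(v)\ne\kappa(0)\mid z^0=0]>0$ for all $v\notin\mathcal B^\perp$.

Now compute the density of $z_{p+1},\dots,z_{2p+1}$ given $z^0$. For $p<t\le2p$, $z_{t-p}$ is an initial value. Thus $g_j(q_j'z_{t-p})=0$, and the factor for date $t$ is $\varphi_m(\Delta z_t)$. Only the factor for date $2p+1$ depends on the thresholds. Its average over them is $\varphi_m(\Delta z_{2p+1})$, because the $g_j$ are independent with mean zero given $z^0$. ∎

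In these populations every unit does error-correct. Fix a unit, let $x_t=q_j'z_t$, and let constants depend on the unit. The increment $\Delta x_t$ has conditional mean $\gamma g_j(x_{t-p})$ and conditional second moment at most $2$. Also, $xg_j(x)\le K-|x|^{1/2}/2$ and $E|x_{t-1}-x_{t-p}|\le K$. Hence $E(x_t^2-x_{t-1}^2)\le K-\gamma E|x_{t-p}|^{1/2}$. Summing over $t$ shows that $T^{-1}\sum_{t\le T}E|x_t|^{1/2}$ is bounded in $T$, which is false for a random walk.

The remaining lemmas are stated under Assumptions 4 and 5.

**Lemma A.2.** *The column space of $C(1)$ is $\mathcal B^\perp$, so the null space of $\Psi$ is $\mathcal B$. Let $q\le2d_i$ be the degree of $b$. For $t>p$,*
$$\Delta\tilde z_t=\Theta(L)u_{t+q},$$
*where $\Theta$ is a matrix polynomial of degree at most $q$, with $\Theta(0)=b_qI_m$ and $\Theta(1)=a(1)^2C(1)$. Moreover, $B'\Theta(\zeta)=(1-\zeta)\Xi(\zeta)$ for a matrix polynomial $\Xi$ such that $\Xi(1)$ has rank $r$.*

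**Proof.** From $\Delta\xi_t=B'\Delta z_t$ we have $B'C(\zeta)=(1-\zeta)C^\xi(\zeta)$. Hence $B'C(1)=0$, and $C(1)$ has rank at most $m-r$. Evaluating the transfer functions in (1) at $\zeta=1$ gives
$$\Big(I_m-\sum_j\Gamma_j\Big)C(1)-\alpha C^\xi(1)=I_m .$$
The two terms on the left have ranks at most $m-r$ and $r$. Both bounds must therefore be attained, so $C(1)$ has rank $m-r$ and $C^\xi(1)$ has rank $r$.

Since $a$ divides $b$, we have $Hb(\Phi)=0$. The moving average representation now follows from (A.1), with coefficients that do not depend on the initial values. Applying it to the stationary version gives $\Theta(\zeta)=\zeta^qb(1/\zeta)C(\zeta)$. Hence $\Theta(1)=b(1)C(1)$ and $\Xi(1)=b(1)C^\xi(1)$. Finally, $b(1)=a(1)^2>0$, because the roots of $a$ lie inside the unit circle. ∎

**Lemma A.3.** *A polynomial $g$, real or complex, satisfies $\sum_jg_j\Lambda_{h+j}=0$ for all $h\ge1$ if and only if $a$ divides $g$.*

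**Proof.** Work with the stationary version. By (A.1) with $t=1$,
$$\sum_jg_j\Lambda_{h+j}=Hg(\Phi)\,E(s_0\Delta z_{1-h}'),\qquad h\geq 1 .$$
The right side vanishes if $a$ divides $g$.

Conversely, suppose it vanishes for all $h\ge1$. Then $Hg(\Phi)s_0$ is uncorrelated with $\Delta z_0,\Delta z_{-1},\dots$. The elements of $s_0$ lie in the closed linear span of these variables, because $J^{-1}\sum_{j=1}^J(\xi_0-\xi_{-j})\to\xi_0$ in mean square. Hence $Hg(\Phi)E(s_0s_0')=0$.

The matrix $E(s_0s_0')$ is positive definite. Indeed, $s_0$ is a surjective affine function of $(z_{1-p},\dots,z_0)$, and this vector has a nonsingular covariance matrix given its past. So $Hg(\Phi)=0$. The polynomials with this property form an ideal, which is generated by $a$. ∎

In Lemmas A.4–A.6, $d\ge\max(d_i,1)$, $\tau\ge p$ is any date, and $\ell_1,\dots,\ell_R$ are any vectors in $\mathbb R^m$. The entries of $Y$ are
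$$Y_{kj}=\ell_k'\Delta z_{\tau+(k-1)(2d+1)+1+j},\qquad k=1,\dots,R,\quad j=0,\dots,2d,$$
and $\hat b_I$ is defined by (9).

**Lemma A.4.** *$E(\hat b_I\mid\mathcal F_\tau)$ equals the expectation of $\hat b_I$ in the stationary version of the unit.*

**Proof.** Let $\bar a(\zeta)=\zeta^{d-d_i}a(\zeta)$. This polynomial is monic of degree $d$, and $H\bar a(\Phi)=0$. In the determinant (9), take $j=2d,2d-1,\dots,d$ in turn, and replace column $j$ by
$$\sum_{l=0}^d\bar a_l\times(\text{column } j-d+l).$$
The determinant is unchanged. By (A.1), in each of the $d+1$ new columns, the entry in the row for window $k$ is a linear function of shocks dated within window $k$.

Each term of the determinant contains one nonrandom factor from the top row and $2d$ random factors. At least $d$ of the random factors come from the new columns, and they belong to different windows. Every random factor is linear in $s_\tau$ and the shocks after $\tau$. Expanding, we obtain a linear combination of monomials of degree $2d$ in the elements of $s_\tau,u_{\tau+1},u_{\tau+2},\dots$. Each monomial contains shocks from at least $d$ different dates.

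By independence, such a monomial has conditional mean zero unless every date that occurs in it occurs at least twice. Since the degree is $2d$, this is possible only if exactly $d$ dates occur, each exactly twice, and $s_\tau$ does not occur. The conditional mean is then a product of $d$ elements of $\Sigma$.

The coefficients of the expansion do not depend on $\tau$. So $E(\hat b_I\mid\mathcal F_\tau)$ is the same for all $\tau$, all values of $s_\tau$, and all independent mean-zero shocks with covariance matrix $\Sigma$. The stationary version is one such case. ∎

**Lemma A.5.** *In the stationary version, $E(\hat b_I)=\eta_Ib$ for real scalars $\eta_I$. If $d_i<d$, all $\eta_I$ are zero.*

*If $d_i=d$, let $\lambda_1,\dots,\lambda_d$ be the roots of $a$. Then there are nonzero complex $m\times m$ matrices $P_1,\dots,P_d$ and a nonzero constant $\bar\eta$, none depending on the $\ell_k$, such that*

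$$
\sum_I\eta_Ie_I=\bar\eta\prod_{j=1}^dW_j,\qquad W_j=\sum_{k<l}\lambda_j^{(2d+1)(l-k-1)}\,(\ell_l'P_j\ell_k)\,e_ke_l . \tag{A.2}
$$

*Here $e_1,\dots,e_R$ generate an exterior algebra, $e_I$ is the ordered product of the $e_k$ with $k\in I$, and $0^0=1$.*

**Proof.** *Step 1: reduction to second moments.* Add further anticommuting generators $f_0,\dots,f_{2d}$, and let $\mathcal Y=\sum_{k,j}Y_{kj}e_kf_j$. Identify a row vector with the corresponding linear combination of the $f_j$. The coefficient of $e_I$ in $\mathcal Y^{2d}$ is then $\pm(2d)!$ times the exterior product of the rows of $Y_I$, with a sign that depends only on $d$. Up to fixed signs, the coordinates of that product are the elements of $\hat b_I$.

Elements of even degree commute. The formula for Gaussian moments therefore gives
$$E(\mathcal Y^{2d})=(2d-1)!!\,\big(E\mathcal Y^2\big)^d .$$
Since $e_k^2=0$,

$$
E\mathcal Y^2=2\sum_{k<l}\ \sum_{j,j'}\ell_l'\Lambda_{(l-k)(2d+1)+j'-j}\,\ell_k\;e_ke_l\,f_{j'}f_j . \tag{A.3}
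$$

All lags in (A.3) are positive. If $d_i=0$ the sum vanishes, so assume $d_i\ge1$.

*Step 2: a triangular representation of the autocovariances.* Let $A$ be the $d_i\times d_i$ matrix with the roots of $a$ on its diagonal, ones immediately above the diagonal, and zeros elsewhere. Then $a(A)=0$. Let $\iota$ and $\bar\iota$ be the first and last coordinate vectors.

The number $\iota'A^h\bar\iota$ is zero for $h<d_i-1$ and one for $h=d_i-1$. Hence the matrix $(\iota'A^{h+h'}\bar\iota)_{0\le h,h'<d_i}$ is nonsingular. This has two consequences:

- For any polynomial $v$, each of the conditions $\iota'v(A)=0$ and $v(A)\bar\iota=0$ holds if and only if $a$ divides $v$.
- The first $d_i$ shifts of the sequence $\iota'A^h\bar\iota$ span all solutions of the recurrence with characteristic polynomial $a$.

By the second consequence and Lemma A.3, there is an $m\times m$ matrix polynomial $P(\zeta)$ such that
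$$\ell_l'\Lambda_h\ell_k=\iota'A^{h-1}p_{kl}(A)\bar\iota\quad(h\ge1),\qquad p_{kl}(\zeta)=\ell_l'P(\zeta)\ell_k,$$
for all $\ell_k,\ell_l$. Put $P_j=P(\lambda_j)$. If $P_j$ were zero, $\zeta-\lambda_j$ would divide $P(\zeta)$. Then $a(\zeta)/(\zeta-\lambda_j)$ would annihilate $\{\Lambda_h\}_{h\geq1}$, contrary to Lemma A.3. So $P_j\ne0$.

*Step 3: taking the power.* Define two vectors of one-forms and a matrix of two-forms by
$$o=\sum_{j=0}^{2d}(A')^j\iota\,f_j,\qquad\bar o=\sum_{j=0}^{2d}A^{2d-j}\bar\iota\,f_j,\qquad W=\sum_{k<l}A^{(2d+1)(l-k-1)}p_{kl}(A)\,e_ke_l .$$
Then (A.3) reads $E\mathcal Y^2=2\sum_{j,j'}W_{jj'}\,o_j\bar o_{j'}$. The vector $o$ has only $d_i$ elements, so the $d$th power of this expression vanishes if $d_i<d$.

Suppose $d_i=d$. The matrix $W$ is upper triangular, with diagonal elements $W_j$ as in (A.2). Therefore
$$\big(E\mathcal Y^2\big)^d=2^d\,d!\,\prod_{j=1}^dW_j\ \prod_{j=1}^do_j\bar o_j .$$

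*Step 4: the last product.* This is the exterior product of $2d$ vectors in $\mathbb C^{2d+1}$. Consider the vectors $v$ that they annihilate, written as polynomials $v(\zeta)=\sum_{j=0}^{2d}v_j\zeta^j$. By Step 2, these are the polynomials for which $a$ divides both $v(\zeta)$ and $\zeta^{2d}v(1/\zeta)$.

The second condition says that $v$ equals $\zeta^da(1/\zeta)$ times a polynomial of degree at most $d$. The roots of $a$ lie inside the unit circle and those of $\zeta^da(1/\zeta)$ lie outside, so these two polynomials are coprime. The first condition then forces $v$ to be a constant multiple of $b$.

The $2d$ vectors are therefore linearly independent, and their vector of cofactors is a nonzero multiple of $b$. Comparing coefficients of $e_I$ gives $E(\hat b_I)=\eta_Ib$ and (A.2). The $\eta_I$ are real because $E(\hat b_I)$ and $b\neq0$ are real. ∎

**Lemma A.6.** *If $d_i=d$, then $\eta_I\neq0$ for some $I$ and some choice of coordinate vectors $\ell_1,\dots,\ell_R$.*

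**Proof.** Fix $j$ and put $\delta=\lambda_j^{2d+1}$, so that $|\delta|<1$. We first show that the Pfaffian of $W_j$ is not identically zero as a polynomial in $\ell_1,\dots,\ell_R$.

Suppose $P_j+P_j'\neq0$. Take all $\ell_k$ equal to a real vector $\ell$ with $\gamma=\ell'P_j\ell\ne0$. In the skew-symmetric matrix of $W_j$, subtract $\delta$ times the second row and column from the first. The first row becomes $(0,\gamma,0,\dots,0)$. Deleting the first two rows and columns leaves a matrix of the original form. By induction, the Pfaffian is $\gamma^{R/2}\neq0$.

Suppose instead that $P_j'=-P_j$. Take $\ell_k=\ell$ for odd $k$ and $\ell_k=\bar\ell$ for even $k$, where $\gamma=\bar\ell'P_j\ell\neq0$. If $R=2$, the Pfaffian is $\gamma$. Otherwise, subtract $\delta^2$ times the third row and column from the first. The first row becomes $(0,\gamma(1-\delta^2),0,\dots,0)$. By induction, the Pfaffian is $\gamma^{R/2}(1-\delta^2)^{R/2-1}\ne0$.

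A product of nonzero polynomials is nonzero. Hence there are real $\ell_1,\dots,\ell_R$ for which $W_1,\dots,W_d$ are all nondegenerate. Since $R/2-1=2d-2$, (F2) shows that multiplication by each $W_j$ is injective on forms of degree at most $2d-2$. Thus $W_1\cdots W_d\neq0$, and some $\eta_I$ is nonzero by (A.2).

Finally, $\eta_I$ is multilinear in $(\ell_k)_{k\in I}$. It is therefore also nonzero for some choice of coordinate vectors. ∎

**Lemma A.7.** *For $1\le d\le\bar d$, uniformly in $T\ge T_0(d)$,*
$$\|M\|_4+\|Q\|_4+T\,\|B'Q\|_4\le K .$$

**Proof.** For this proof, write $u_p$ for the initial state $s_p$. By (4) and Assumption 4, $\xi_t$, $\Delta z_t$ and $z_t-z_p$ are linear in $u_p,\dots,u_t$. The coefficient on $u_s$ is bounded by $K\rho^{t-s}$ for $\xi_t$ and $\Delta z_t$, and by $K$ for $z_t-z_p$. Hence $\|\Delta z_t\|_\nu\le K$, and (F1) gives $\|z_t-z_p\|_\nu\le K\sqrt T$.

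The elements of $M$ are fixed polynomials of degree $4d$ in the differences, so $\|M\|_{\nu/(4d)}\le K$. We have $(4d+2)/\nu\le1/4$ and $N\le T\le KN$. Hölder's inequality applied to (7) then gives $\|Q\|_4\le K$.

Each element of $N^2B'Q$ is a sum of a bounded number of terms. Each term is, up to sign, an element of $M$ times an element of a sum of the form
$$\sum_{t=p}^{p+N-1}\xi_{t+j}\,(z_{t+j'}-z_p)' .$$
An element of such a sum is a quadratic form $\sum_{s,s'}u_s'F_{ss'}u_{s'}$ in at most $T$ vectors. Its coefficients are $\vartheta$-measurable and bounded by $K$, because the coefficients of $u_s$ in $\xi_{t+j}$ are summable over $t$.

The diagonal terms have total $L_{\nu/2}$ norm at most $KT$. Group the other terms by their later date $s$. This gives martingale differences
$$u_s'\sum_{s'<s}(F_{ss'}+F_{s's}')u_{s'},$$
each with $L_{\nu/2}$ norm at most $K\sqrt T$, by Hölder's inequality and (F1). A second application of (F1) bounds their sum by $KT$. By Hölder's inequality, $\|B'Q\|_4\le KT/N^2\le K/T$. ∎

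**Lemma A.8.** *Let $d=d_0$, $0<r<m$ and $g=T\operatorname{vec}(B'QS)$. The smallest eigenvalue of $E(gg')$ is bounded away from zero uniformly in $T\ge T_0(d)$.*

**Proof.** Let $U$ be an $r\times(m-r)$ matrix with $\|U\|=1$. Measure dates from $p$, and write $\tilde z_t(h)=\tilde z_{t+h}-\tilde z_t$. By (10), $E[\operatorname{vec}(U)'g\mid\mathcal F_\tau]=(T/N)\,\omega X$, where

$$
X=\frac1N\sum_{t=0}^{N-1}\Big[\tilde z_t(h_2)'BUS'\tilde z_t(h_2)-\tilde z_t(h_1)'BUS'\tilde z_t(h_1)\Big].
$$

By Lemma A.2,

$$
\tilde z_t(h)=\Theta(L)(1+L+\dots+L^{h-1})u_{t+h+q},\qquad B'\tilde z_t(h)=\Xi(L)(u_{t+h+q}-u_{t+q}). \tag{A.4}
$$

So $X$ is a quadratic form in the shocks. Write its off-diagonal part as $\sum_{s>s'}u_s'F_{ss'}u_{s'}$. Given $\vartheta$, these terms are uncorrelated with each other and with the diagonal terms. Hence
$$\operatorname{Var}(X\mid\vartheta)\ge\sigma_N^2(U):=\sum_{s>s'}\big\|\Sigma^{1/2}F_{ss'}\Sigma^{1/2}\big\|^2,$$
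and $\operatorname{Var}[\operatorname{vec}(U)'g]\ge E[\omega^2\sigma_N^2(U)]$. Since $P(\omega>0)>0$, it is enough to show that $\inf_{N,U}\sigma_N^2(U)>0$ for each unit.

*Fixed $N$.* Let $\bar U=BUS'+SU'B'$. This matrix is nonzero because $(B,S)$ is nonsingular. Write
$$\Theta(\zeta)(1+\zeta+\dots+\zeta^{h_2-1})=\sum_{j\geq0}\Upsilon_j\zeta^j,\qquad \Upsilon_0=b_qI_m .$$
The latest shock in $X$, say $u_s$, appears only in $\tilde z_{N-1}(h_2)$. Thus $F_{s,s-j}=N^{-1}b_q\bar U\Upsilon_j$ for $j\ge1$.

The polynomial above vanishes at any $h_2$th root of unity $\zeta\neq1$, and such roots exist because $h_2\ge3$. At such a root, $\sum_{j\ge1}\Upsilon_j\zeta^j=-b_qI_m$. So the matrices $\bar U\Upsilon_j$, $j\ge1$, cannot all be zero. Hence $\sigma_N^2(U)>0$, and by compactness $\min_U\sigma_N^2(U)>0$.

*Large $N$.* Take dates with $N+2d\le s'\le2N$ and $2N+4d\le s\le3N$. By (A.4), $u_s$ does not appear in the terms with horizon $h_1$. In every term with horizon $h_2$, $u_{s'}$ is absent from $B'\tilde z_t(h_2)$ and has coefficient $S'\Theta(1)$ in $S'\tilde z_t(h_2)$. The coefficients of $u_s$ in $B'\tilde z_t(h_2)$ sum over $t$ to $\Xi(1)$. Therefore
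$$F_{ss'}=N^{-1}\,\Xi(1)'US'\Theta(1).$$
For $N\geq4d$ there are $(N-2d+1)(N-4d+1)$ such pairs, and so
$$\liminf_{N\to\infty}\ \min_U\sigma_N^2(U)\ \ge\ \min_U\big\|\Sigma^{1/2}\,\Xi(1)'US'\Theta(1)\,\Sigma^{1/2}\big\|^2 .$$

By Lemma A.2, $\Xi(1)$ has full row rank. So does $S'\Theta(1)$, because the column space of $\Theta(1)$ is $\mathcal B^\perp$ and $S'$ is injective on $\mathcal B^\perp$. The right side is therefore positive. Combining the two cases completes the proof. ∎
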